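# Planning versus Imitation across Tasks: Fast Rates and Sharp Thresholds in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing many tasks in one environment can plan in a learned model or imitate an expert. Zhang, Huang and Du (2026) compare the two with $S$ states, $A$ actions, horizon $H$, $C$ tasks and $K$ episodes. They show that planning has error $\tilde O(K^{-1/2})$ and imitation has error $\Omega(\min\{H,HSC/K\})$, so planning reaches accuracy $\epsilon$ first once $C\gtrsim H^4SA/\epsilon$. We strengthen both sides. First, a planner trained on demonstrations, with no exploration, has average error $\tilde O(H^2S^{3/2}A/K)$ for any number of tasks. We determine its minimax sample complexity up to logarithms. Second, we give an imitation learner that chooses which tasks to watch and, with high probability, is accurate on all of them. For this guarantee, the task count at which an exploring planner overtakes imitation is $\tilde\Theta(H^2A/\epsilon)$. It is $\tilde\Theta(HA/\epsilon)$ if the demonstrations are scheduled in advance.

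## 1 Introduction

Tasks that share their dynamics should be able to share their data. Theorem 1 of Zhang, Huang and Du (2026) makes this case for model-based planning: a learned transition kernel serves all tasks, while expert actions must be collected task by task.

That theorem leaves two questions. Its planner removes the dependence on $C$ but converges more slowly in $K$. Can one learner have both advantages? Its condition $C\gtrsim H^4SA/\epsilon$ is also only sufficient. An imitation learner sees transitions too, and could pool them across tasks. When must it lose to planning?

Our contributions are as follows. (i) We find the minimax sample complexity of planning from demonstrations, which gives a $1/K$ rate independent of $C$. (ii) We give an imitation learner that meets the every-task guarantee of the original planner, and show that choosing tasks adaptively saves it up to a factor $H$. (iii) We replace the sufficient condition by thresholds that are sharp up to logarithms.

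## 2 Related Works

We discuss the closest rates here. Appendix A credits the techniques we use.

For planning by exploration, the bound of Jin et al. (2020) was improved by Ménard et al. (2021), Ridel and Cohen (2026), and Chen and Zhang (2026). The last work finds $\epsilon$-optimal policies for $C$ known rewards, with high probability, in $\tilde O(H^3SA\epsilon^{-2}\log C)$ episodes for every $\epsilon\le H$. Already one task requires $\Omega(H^3SA/\epsilon^2)$ episodes when $H\gtrsim\log S$, $\epsilon\le H/24$ and the failure probability is at most $1/16$ (Domingues et al., 2021). Exploration alone therefore cannot give a $1/K$ rate.

For imitation of one task from $N$ demonstrations, the minimax error is $\Theta(\min\{H,H^2S/N\})$. With known dynamics, $O(H^{3/2}S/N)$ is achievable (Rajaraman et al., 2020). Rajaraman et al. (2021) use the expert's optimality to improve this in certain three- and four-state problems. Nair and Doshi-Velez (2020) compare imitation and model-based learning in contextual MDPs. Sheebaelhamd et al. (2026) pool experts on the states where they agree. We assume no agreement between experts.

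## 3 Methods

Both learners use a pessimistic model, built from the transitions of many tasks, that penalizes rarely observed actions. Exact definitions are in Appendix B.

### 3.1 Planning from Demonstrations

When rewards are known, every expert action constrains the shared kernel. The planner uses these constraints to select a policy that rarely makes a costly choice. It then runs this policy under a guard. If the pessimistic model reports an accumulated loss above a small budget, control passes to the model's greedy policy. The expert actions limit how often the planner errs, and the transitions limit what an error costs.

### 3.2 Imitation by Boosting with Sampled Transitions

Without rewards, we construct $\exp(\tilde O(S))$ tests of a trajectory. Any policy that follows the recorded expert actions, and fails each test about as rarely as the expert, is nearly optimal. To find one, we repeatedly refine a forecaster of the expert's actions, using two fresh tables of sampled transitions in each round. A test that the forecaster fails too often yields a reduction of its log-loss. The initial log-loss is at most $HS\ln A$, which bounds the total excess failure rate.

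## 4 Theoretical Insights

We state the results here and prove them in Appendix B.

### 4.1 How Fast Can a Planner Learn from Demonstrations

**Setting.** The tasks share an unknown initial law $\rho$ and unknown kernels $P_h$. Task $c$ has rewards $r_{c,h}(s,a)\in[0,1]$ and a deterministic Markov expert that is optimal from every state. A demonstration lists the states and actions of one expert episode. A *planner* knows the rewards, and an *imitation learner* sees only demonstrations.

A schedule is *fixed* if the tasks to be demonstrated are chosen, possibly at random, before any data arrive. Otherwise it is *adaptive*. Output policies may be randomized and may use the history of the episode. Write
$$\mathrm{gap}_c=\mathbb E_{s\sim\rho}\big[V_1^*(s;c)-V_1^{\hat\pi_c}(s;c)\big],\qquad \Gamma=\min\Big\{C,\ \sqrt{AC},\ A\sqrt S,\ \frac{AH}{\epsilon}\Big\}.$$

Guarantees must hold with probability $1-\delta$. The notation $\tilde O$ hides powers of $\ln(2HSAK/\delta)$, and $\lesssim$ hides absolute constants. Upper bounds hold for all $\epsilon\in(0,H]$. Lower bounds assume
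$$A\ge2,\qquad H\ge4,\qquad S\ge32\ln(2A),\qquad \epsilon\le H/512,\qquad \delta\le1/16.$$

**Theorem 1 (Planning from demonstrations).**

**(i)** A planner with a fixed schedule attains $\frac1C\sum_c\mathrm{gap}_c\le\epsilon$ from $\tilde O(H^2S\Gamma/\epsilon)$ demonstrations. In particular, its average gap is $\tilde O(H^2S^{3/2}A/K)$ for every $C$.

**(ii)** Every learner needs $\Omega(H^2S\Gamma/\epsilon)$ episodes for this guarantee. This holds even if it knows the rewards, chooses tasks adaptively, and may replace any demonstration by an episode of its own exploration.

Part (i) differs from the original planning guarantee in two ways: it uses the imitation learner's data, and it bounds the average gap. These are the data and the criterion of the original imitation lower bound, so the two can now be compared directly.

### 4.2 When Does Imitation Keep Up on Every Task

**Theorem 2 (Imitation on every task).** Consider the number of demonstrations an imitation learner needs to attain $\max_c\mathrm{gap}_c\le\epsilon$.

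**(i)** With a fixed schedule, this number is $\tilde\Theta(H^2SC/\epsilon)$.

**(ii)** With an adaptive schedule, it lies between
$$\Omega\Big(\frac{HS}{\epsilon}\,(C+H\Gamma)\Big)\quad\text{and}\quad\tilde O\Big(\frac{HS}{\epsilon}\big(C+H\min\{C,\sqrt{AC}\}\big)\Big).$$
This lower bound also holds for the average gap.

Part (i) adapts the single-task theory. The main work is in part (ii). For $\epsilon\le1$, the inequality $C+H^2A\ge2H\sqrt{AC}$ shows that its bounds match whenever $C\le SA$ or $C\ge H^2A$. In particular, they match for every $C$ if $S\ge H^2$.

**Corollary 3 (Thresholds).** In addition to the lower-bound assumptions, let $\epsilon\le1$ and $H\gtrsim\log S$. The following hold up to logarithms.

1. For the every-task guarantee, an exploring planner needs fewer episodes than fixed-schedule imitation exactly when $C\gtrsim HA/\epsilon$.
2. Against adaptive imitation, the threshold is $C\asymp H^2A/\epsilon$.
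3. For the average guarantee, planning from demonstrations beats every imitation learner once $C\gtrsim HA\min\{H,\sqrt S\}$, independently of $\epsilon$.

*Proof.* For items 1 and 2, compare Theorem 2 with the rate $\tilde\Theta(H^3SA/\epsilon^2)$ of Section 2. When $C\le H^2A/\epsilon$, both $C$ and $H\sqrt{AC}$ are at most $H^2A/\epsilon$. For item 3, the stated condition gives $H\Gamma\lesssim C$. ∎

## 5 Conclusion and Limitations

Planning can combine independence of the task count with a $1/K$ rate, and the threshold between exploration and imitation depends on how demonstrations are scheduled. Theorem 2(ii) is not shown to be tight when $SA<C<H^2A$. For $\epsilon\le1$, its bounds differ there by a factor $\tilde O(\sqrt H/S^{1/4})$. Our results concern sample complexity: the boosting learner and the planner for the $A\sqrt S$ regime take exponential time as written.

---

**Appendix Overview.** Appendix A records the origins of our tools. Appendix B develops the common setup, then treats the planner, the imitation learner, the lower bounds and three technical lemmas.

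## A Additional Related Works

**Pessimism and Coverage.** Count-based penalties and sample splitting are standard in offline reinforcement learning (Rashidinejad et al., 2021; Li et al., 2024). Charging errors only after the first unlabeled state follows Mimic-MD (Rajaraman et al., 2020). Retiring half the tasks in each round follows Blum et al. (2017).

**Tests and Log-Loss.** Hedging over unknown rewards appears in Syed and Schapire (2007). Joshi et al. (2025) obtain fast rates from it for optimal demonstrators in contextual bandits, and Dewasurendra (2026) gives a multiscale version. Our boosting lemma combines log-loss imitation (Foster et al., 2024), multiplicative correction by a discriminator (Grover and Ermon, 2018), and evaluation on pre-sampled transitions (Ng and Jordan, 2000). We also use Garsia's (1973) argument for increasing processes and a Calderón–Zygmund decomposition of the time axis.

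## B Proofs

### B.1 Setup

**Notation.** A *triple* is an element $(h,s,a)$. We write $P_hg(s,a)$ for the mean of $g$ at the next state, and take $P_H$ to be a point mass. We omit the task index when it is fixed, and evaluate functions along the trajectory when their arguments are omitted.

The symbols $\mathbb E^\pi$ and $\mathbb E^*$ denote expectation under a policy and under the expert, and $\mathbb E_h$ conditions on the history through $a_h$. The bracket $\langle\cdot\rangle$ averages over the tasks under consideration. A "first step" that does not exist equals $H+1$.

Let $\iota=\lceil c_0\ln(2HSAK/\delta)\rceil$ for a large absolute constant $c_0$. "With high probability" means outside a union of $\mathrm{poly}(HSAK\iota)$ events of probability $O(e^{-\iota})$. These sum to less than $\delta/2$.

**Lemma 1 (Labels).** Let $\mathcal K$ be the set of pairs $(h,s)$ visited in $N$ demonstrations of a task. With high probability, the expert leaves $\mathcal K$ with probability $p\le\iota HS/N$. A policy that copies the expert on $\mathcal K$ has gap at most $Hp$.

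*Proof.* A pair of occupancy at least $\iota/N$ is missed with probability at most $e^{-\iota}$. The two policies can be coupled until they leave $\mathcal K$. ∎

#### B.1.1 The Transition Pool

Draw $m$ demonstrations with tasks chosen independently and uniformly from a given set. Let $n=n_h(s,a)$ be the number of visits to a triple, replaced by $0$ if it is below $2\iota$. Fix an integer $k\ge1$ and define
$$u_h(s,a)=\frac{2\iota}{\max\{n,2\iota\}},\qquad b_h=3Hk\,u_h,\qquad B=\sum_hb_h(s_h,a_h),\qquad \bar B=\min\{B,H\}.$$
Draw $20m$ more demonstrations in the same way. The *pool* consists of their first $2n$ transitions from each triple.

**Lemma 2 (Pool).** With high probability, every triple supplies its $2n$ transitions, and
$$\Big\langle\mathbb E^*\sum_hu_h\Big\rangle\le\frac{6\iota HSA}{m},\qquad \langle\mathbb E^*B\rangle\le\frac{18\iota kH^2SA}{m}.\tag{1}$$

*Proof.* Let $\mu$ be the average occupancy of a triple, and let $n',n''$ be its raw counts in the two batches. Lemma 7 gives
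$$n'\le2m\mu+\iota,\qquad m\mu\le2n'+2\iota,\qquad 20m\mu\le2n''+2\iota.$$
If $n>0$, then $n/4\le m\mu\le3n$, so $n''\ge5n/2-\iota\ge2n$. If $n=0$, then $m\mu\le6\iota$. In both cases $\mu u\le6\iota/m$. Sum over triples. ∎

We may generate the second batch by attaching an independent i.i.d. stack of next states to each triple. On the event of Lemma 2, the pool equals the first $2n$ entries of each stack. We analyze those entries, which are independent given the counts.

Let $\hat P$ be the empirical kernel of the first $n$ entries, arbitrary where $n=0$. Suppose $g:\mathcal S\to[0,R]$ is determined by the counts and the entries at steps after $h$. Bernstein's inequality gives, with probability $1-2e^{-\iota}$,
$$|(\hat P_h-P_h)g|(s,a)\le\sqrt{u_h\operatorname{Var}_{P_h(\cdot|s,a)}(g)}+u_hR.\tag{2}$$
For $n=0$ this is trivial.

#### B.1.2 The Pessimistic Model

For a fixed task, put $W_{H+1}=0$ and
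$$Q_h=r_h-b_h+\hat P_hW_{h+1},\qquad W_h=\max\{0,\max_aQ_h\},\qquad \Delta_h=W_h-Q_h\ge0.\tag{3}$$
Then $W_h\in[0,H]$. The *greedy policy* maximizes $Q_h$.

Call the task *regular* if (2) holds at all triples for $g=W_{h+1}$, and for the functions $W_{h+1}-W^I_{h+1}$ defined in Lemma 5. Each task is regular with high probability. The rest of this subsection concerns a regular task.

**Lemma 3 (One-step inequalities).** Let $\psi_\pm(w)=w\pm w^2/(4Hk)$. At every triple,
$$\psi_+(W_h)-P_h\psi_+(W_{h+1})\le r_h+\tfrac1{2k}+\tfrac32\Delta_h,\tag{4}$$
$$\psi_-(W_h)-P_h\psi_-(W_{h+1})\ge r_h-\tfrac1{2k}+\tfrac12\Delta_h-2b_h.\tag{5}$$

*Proof.* Let $\eta=1/(8Hk)$, and let $\mu,v$ be the mean and variance of $W_{h+1}$ under $P_h$. By (2) and the AM–GM inequality, $|(\hat P_h-P_h)W_{h+1}|\le\eta v+b_h$. Hence
$$r_h+\Delta_h-2b_h-\eta v\le W_h-\mu\le r_h+\Delta_h+\eta v.$$
The left sides of (4) and (5) equal $(W_h-\mu)\big(1\pm2\eta(W_h+\mu)\big)\mp2\eta v$. Substitute the bounds above, and use $0\le2\eta(W_h+\mu)\le1/(2k)$ and $r_h\le1$. ∎

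Put $\kappa_h=(H+1-h)/(2k)$. At each state, either $W_h=0$ or the greedy action has $\Delta_h=0$. Backward induction with (4) therefore gives
$$V_h^{\rm greedy}\ge\psi_+(W_h)-\kappa_h.\tag{6}$$
It follows that $D_h=V_h^*-\psi_-(W_h)+\kappa_h$ lies in $[0,3H/2]$, with $D_{H+1}=0$. Along the expert's trajectory, optimality and (5) give
$$\mathbb E_hD_{h+1}-D_h\ge\tfrac12\Delta_h-2b_h-\tfrac1k.\tag{7}$$

**Lemma 4 (Localization).** Fix $\mathcal K\subseteq[H]\times\mathcal S$, and let $T$ be the first step outside $\mathcal K$. Put
$$p=\mathbb P^*(T\le H),\qquad \bar G=\min\Big\{H,\sum_{h\ge T}\Delta_h\Big\},\qquad \zeta=\frac{pH}k+\mathbb E^*\bar B.$$
Then $\mathbb E^*\bar G\le8\zeta$. A policy $\pi$ that copies the expert before $T$ has gap at most $5\zeta+3\,\mathbb E^\pi\bar G$. If it is greedy from $T$ on, its gap is at most $5\zeta$.

*Proof.* Let $\sigma$ be the first $h\ge T$ with $\sum_{t=T}^hb_t>H$. Pathwise,
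$$D_\sigma\le\tfrac32\bar B,\qquad \sum_{T\le h<\sigma}b_h\le\bar B,\qquad \bar G\le\sum_{T\le h<\sigma}\Delta_h+\bar B.$$
Summing (7) over $T\le h<\sigma$ gives $\mathbb E^*D_T+\frac12\mathbb E^*\bar G\le4\zeta$. This proves the first claim.

The pair $(T,s_T)$ has the same law under $\pi$ as under the expert. The gap of $\pi$ is thus $\mathbb E^\pi[V_T^*-\sum_{h\ge T}r_h]$, where $V_T^*\le D_T+\psi_+(W_T)$. For the greedy continuation, apply (6).

In general, let $\sigma'$ be the first $h\ge T$ with $\sum_{t=T}^h\Delta_t>H$. Sum (4) over $T\le h<\sigma'$ and use $\psi_+(W_{\sigma'})\le\frac54\bar G$. As rewards are nonnegative,
$$\mathbb E^\pi\Big[\psi_+(W_T)-\sum_{h\ge T}r_h\Big]\le\frac{pH}{2k}+3\,\mathbb E^\pi\bar G.\qquad∎$$

### B.2 Model-based Planning Agent

We prove Theorem 1(i) by giving one procedure for each entry of $\Gamma$. Each uses $O(m)$ episodes and a pool drawn from all tasks.

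By Markov's inequality, outside an event of probability $\delta/2$, at most a fraction $1/m$ of the tasks are irregular. Their contributions are of lower order in every estimate below. This argument needs no union bound over tasks.

#### B.2.1 The Entries $C$, $\sqrt{AC}$ and $AH/\epsilon$

Collect $\lfloor m/C\rfloor$ demonstrations per task. Copy the expert until the first unlabeled state, then act greedily. Lemma 1 gives $p\le p_0:=\min\{1,2\iota HSC/m\}$, which is trivial if $m<C$. By Lemmas 1 and 4 and by (1),
$$\langle\mathrm{gap}\rangle\lesssim\min\Big\{Hp_0,\ \frac{Hp_0}k+\frac{\iota kH^2SA}m\Big\}.$$
The first expression gives the entry $C$. For $C\ge A$, the second with $k=\lceil\sqrt{C/A}\rceil$ gives the entry $\sqrt{AC}$. Taking $k$ to be a large constant times $H/\epsilon$ gives the entry $AH/\epsilon$.

#### B.2.2 The Entry $A\sqrt S$

Set $k=\lceil\sqrt S\rceil$, $\lambda=H/k$, $\theta=8\iota\lambda$ and $G=\sum_h\Delta_h$.

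**Tests.** Let $\mathcal P$ be the set of kernels whose entries are multiples of $1/(Sm)$, so that $\ln|\mathcal P|\le\iota HS^2A$. For $P'\in\mathcal P$, run (3) with kernel $P'$ and penalty $3b$. Let $G_{P'}$ be the sum of the resulting terms $\Delta_h$ along a trajectory. Define a function of the task and the trajectory by
$$f_{P'}=\min\big\{1,\ G_{P'}/\theta+\mathbf 1\{G>\theta\}\big\}.$$
Let $\hat{\mathbb E}$ be the empirical mean over $m$ fresh demonstrations of uniform tasks.

**Plausible Models.** Write $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Call a model *plausible* if each transition law is within $\mathsf h^2\le Su_h$ of $\hat P_h$, and its initial law is within $2S\iota/m$ of the empirical law of $m$ initial states.

The true model is plausible with high probability. Indeed $\mathsf h^2\le\mathrm{KL}$, and the empirical law $\hat p$ of $n$ samples from $p$ satisfies $\mathbb P(\mathrm{KL}(\hat p\|p)\ge t)\le(n+1)^Se^{-nt}$. The constraint is vacuous where $n=0$.

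**The Planner.** Choose deterministic Markov policies $\pi=(\pi_c)$ minimizing
$$\sup_{M\text{ plausible},\ P'\in\mathcal P}\Big(\langle\mathbb E^{M,\pi}f_{P'}\rangle-4\,\hat{\mathbb E}f_{P'}\Big).\tag{8}$$
On task $c$, follow $\pi_c$ while its proposed action keeps the running sum of $\Delta_h$ at most $\theta$. At the first step where this fails, switch permanently to the greedy policy.

**Step 1: the selected policy passes the tests.** A plausible transition law is within $\mathsf h^2\le4Su_h$ of the truth. Lemma 9 and (1) give, for every plausible $M$,
$$\langle\mathbb E^{M,\pi^*}f_{P'}\rangle\le2\langle\mathbb E^*f_{P'}\rangle+O(\iota HS^2A/m).$$
By Lemma 7 and a union bound over $\mathcal P$, each of $\hat{\mathbb E}f_{P'}$ and $\langle\mathbb E^*f_{P'}\rangle$ is at most twice the other plus $O(\iota HS^2A/m)$. Thus (8) is $O(\iota HS^2A/m)$ at the experts. Evaluating the minimizer in the true model gives
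$$\langle\mathbb E^\pi f_{P'}\rangle\le8\langle\mathbb E^*f_{P'}\rangle+O(\iota HS^2A/m)\qquad\text{for all }P'\in\mathcal P.\tag{9}$$

**Step 2: one test controls the gap.** Choose $P^\circ\in\mathcal P$ within $\ell_1$-distance $1/m\le u_h$ of $P$ at every triple. Denote its quantities by $\tilde W,\tilde\Delta,\tilde G$ and $f$. Since $|(P_h^\circ-P_h)\tilde W_{h+1}|\le b_h$,
$$\tilde\Delta_h-4b_h\le\tilde W_h-r_h-P_h\tilde W_{h+1}\le\tilde\Delta_h-2b_h.\tag{10}$$

Fix a regular task. At each state, either $\tilde W_h=0$ or some action has $\tilde\Delta_h=0$. Backward induction with the right inequality gives $\tilde W_h\le V_h^*$. Together with (5), it also gives $\tilde W_h\le\psi_-(W_h)+\kappa_h$. Summing the left inequality along the expert gives
$$\mathbb E^*\tilde G+\mathbb E_\rho[V_1^*-\tilde W_1]\le4\,\mathbb E^*B,\tag{11}$$
where both terms on the left are nonnegative.

Let $T$ be the first step at which the action proposed by $\pi_c$ takes the running sum of $\tilde\Delta_h$ or of $\Delta_h$ above $\theta$. The planner follows $\pi_c$ before $T$, and $\mathbb P(T\le H)\le\mathbb E^\pi f$.

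Sum (4) from $T$ until the switch, then apply (6). The planner's expected return from $T$ is at least
$$\psi_+(W_T)-\kappa_T-\tfrac32\theta\ \ge\ \tilde W_T-2\theta.$$
Summing the right inequality of (10) over $h<T$ and using (11), we obtain
$$\mathrm{gap}\le4\,\mathbb E^*B+\mathbb E^\pi\min\{\tilde G,\theta\}+2\theta\,\mathbb P(T\le H)\le4\,\mathbb E^*B+3\theta\,\mathbb E^\pi f.\tag{12}$$

**Step 3: the expert passes this test.** Along the expert, (7) gives $\mathbb E_h\sum_{t\ge h}\Delta_t\le2\lambda+4\,\mathbb E_hB$. Let $F(y)=\mathbb E^*(G-y)_+$ for $y\ge0$. Apply the last inequality at the first step where the running sum exceeds $y$:
$$F(y)\le2\lambda\,\mathbb P^*(G>y)+4\,\mathbb E^*B.$$
For $y\ge2\lambda$ we also have $2\lambda\,\mathbb P^*(G>y)\le F(y-2\lambda)-F(y)$. Hence
$$F(y)-4\,\mathbb E^*B\le\tfrac12\big(F(y-2\lambda)-4\,\mathbb E^*B\big).$$
Iterating $2\iota$ times gives $F(\theta/2)\le4\,\mathbb E^*B+2\lambda4^{-\iota}$. Since $\theta\,\mathbb P^*(G>\theta)\le2F(\theta/2)$, (11) yields
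$$\theta\,\mathbb E^*f\le12\,\mathbb E^*B+4\lambda4^{-\iota}.$$

Combining this with (1), (9) and (12),
$$\langle\mathrm{gap}\rangle\lesssim\frac{\iota^2H^2SA}{m}\Big(k+\frac Sk\Big)\lesssim\frac{\iota^2H^2S^{3/2}A}{m}.$$
This completes the proof of Theorem 1(i). ∎

### B.3 Imitation Learning Agent

Lemma 1 proves the upper bound of Theorem 2(i), and that of Theorem 2(ii) when $C\le A$. We now assume $C\ge A$. The learner can compute $b$ and $\hat P$. It cannot compute $W$ or $\Delta$, which depend on the rewards.

#### B.3.1 Tests That Do Not Use the Reward

Fix a task, an integer $N\le K$, and a set $\mathcal K$ on which the expert's actions are known. Define $T$ and $\bar G$ as in Lemma 4.

Let $J=\lceil\log_2H\rceil$, and consider the dyadic intervals of $\{1,\dots,2^J\}$ that meet $[H]$. An interval $I$ keeps its dyadic length $L_I$, but only its steps in $[H]$ are used. The class $\mathcal F$ contains two kinds of tests.

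- **Interval tests.** Given $I$ and $z\in\{0,\dots,H\}^S$, run (3) over $I$ with zero rewards and terminal value $z$. Call the resulting terms $\Delta^{I,z}_h$. The test is the indicator of $\sum_{h\in I,\,h\ge T}\Delta_h^{I,z}>16\iota L_I$.
- **Step tests.** Given $h$, $\alpha\in\mathcal A^S$ and $y\in\{0,\frac1N,\dots,1\}^S$, the test is $0$ if $h<T$. Otherwise it is $y(s_h)$ if $a_h=\alpha(s_h)$, and $1$ if not.

Every test is reset to $1$ on trajectories with $B>H$. The learner knows $\mathcal F$, and $\ln(|\mathcal F|+1)\le\iota S$.

**Lemma 5 (Tests control the pessimistic loss).** For a regular task, there is a nonnegative combination $Y$ of tests, of total weight at most $\iota H$, such that
$$\mathbb E^\pi\bar G\le152\,\iota\,\mathbb E^\pi Y+\frac1N\quad\text{for every policy }\pi,\qquad \mathbb E^*Y\le\iota\,\mathbb E^*[\bar G+\bar B]+\frac{2H}N.$$

*Proof.* For an interval $I$ whose last step is $j$, take $z=\lfloor W_{j+1}\rfloor$. Denote its values, terms and test by $W^I,\Delta^I$ and $f_I$. For a step $h$, take $\alpha=\pi_h^*$, and let $y(s)$ be $\min\{1,\Delta_h(s,\pi_h^*(s))\}$ rounded up to the grid. Denote this test by $f_h$. Set
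$$Y=\sum_IL_If_I+\sum_hf_h.$$
Its total weight is at most $(2J+3)H\le\iota H$.

*Comparison on one interval.* Write $L=L_I$ and $g_h=W_h-W_h^I$. Backward induction gives $0\le g_h\le L+1\le2L$. From the two recursions,
$$P_hg_{h+1}-g_h=\Delta_h^I-\Delta_h-r_h+(P_h-\hat P_h)g_{h+1}.$$
Let $X_h=g_h(s_h)/(2L)$, and let $v_h$ be the conditional variance of $X_{h+1}$. By (2), the last term divided by $2L$ has absolute value at most $v_h/4+2u_h$.

Apply Lemma 8 twice, on the steps of $I$ from $T$ on:

- to $X_h$, with $\alpha_h=\Delta_h/(2L)$ and $\beta_h=\Delta_h^I/(2L)+2u_h$;
- to $1-X_h$, with $\alpha_h=\Delta_h^I/(2L)$ and $\beta_h=(\Delta_h+1)/(2L)+2u_h$.

Let $G_I$ and $G_I'$ be the sums of $\Delta_h$ and $\Delta_h^I$ over these steps. If $B\le H$, then $\sum_hu_h\le1$. So under any policy, outside an event of probability $16He^{-\iota}$, the condition $B\le H$ implies
$$G_I\le4G_I'+12\iota L_I\quad\text{and}\quad G_I'\le4G_I+12\iota L_I\qquad\text{for all }I.$$
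In that case $f_I=0$ implies $G_I\le76\iota L_I$, and $f_I=1$ implies $G_I\ge L_I$.

The exceptional event contributes at most $1/N$ to either claim. If $B>H$, then $H\le Y\le\iota\bar B$, and both claims hold pathwise. Consider the remaining trajectories.

*Upper bound on $\bar G$.* If the largest interval has $f_I=1$, then $Y\ge H$. Otherwise, each maximal interval with $f_I=1$ has a parent whose test is zero, so $G_I\le152\iota L_I$. A step $h\ge T$ outside these intervals has $\Delta_h\le76\iota$, and hence $\Delta_h\le76\iota f_h$. Summing gives $\bar G\le152\iota Y$.

*Upper bound on the expert's $Y$.* The intervals of one length contribute at most $\min\{2H,\sum_{h\ge T}\Delta_h\}\le2\bar G$. The step tests contribute at most $\bar G+H/N$. Thus $Y\le\iota\bar G+H/N$. ∎

#### B.3.2 Boosting

A *table* on a set $\mathcal G$ of triples assigns to each of them an independent next state drawn from $P$.

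**Lemma 6 (Boosting with tables).** Let $\mathcal F$ be a finite class of $[0,1]$-valued functions of trajectories, each equal to $1$ on trajectories that leave $\mathcal G$. Put $\ell=\ln(|\mathcal F|+1)$. From $N$ fresh demonstrations and $2k$ independent tables, one can construct a policy $\hat\pi$ that copies the expert on $\mathcal K$ and, with high probability, satisfies
$$\mathbb E^{\hat\pi}f\le8\,\mathbb E^*f+O\Big(\frac\iota N\Big(\ell+\frac{HS\ln A}k\Big)\Big)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Denote the demonstrations by $\tau^1,\dots,\tau^N$, and the history of $\tau^i$ through $s_h$ by $x_h^i$. A *forecaster* $q=(q_1,\dots,q_N)$ is a list of policies in which $q_i$ uses only the demonstrations before $\tau^i$. Its loss is
$$\mathrm{Loss}(q)=-\sum_{i,h}\ln q_i(a_h^i\mid x_h^i).$$
The first forecaster $q^1$ plays the expert's action on $\mathcal K$ and at pairs seen in earlier demonstrations. Elsewhere it plays uniformly. Thus $\mathrm{Loss}(q^1)\le HS\ln A$.

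*One round.* In round $j=1,\dots,k$, write $q=q^j$ and take two unused tables $\omega,\omega'$. Fix $f$ and $i$. For a partial trajectory $x$, let $v_\omega(x)$ be the mean of $f$ when $x$ is completed with actions from $q_i$ and transitions from $\omega$. This value does not depend on how $\omega$ is extended outside $\mathcal G$, so in the analysis we extend it by independent draws from $P$. Define
$$\Psi(x)=\exp\big(-e^{v_\omega(x)+v_{\omega'}(x)-2}\big),\qquad q_i^f(a\mid x)\propto q_i(a\mid x)\,\Psi(x,a).$$
The map $y\mapsto\exp(-e^{y-2})$ is concave on $[0,2]$. By Jensen's inequality the normalizing constant is at most $\Psi(x)$, so
$$q_i^f(a\mid x)\ge q_i(a\mid x)\,\Psi(x,a)/\Psi(x).\tag{13}$$

Let $q^{j+1}$ be the Bayes mixture of $q$ and all the $q^f$ under a uniform prior. That is, at history $x$ of episode $i$, each component is weighted by the probability it gave to the actions in $\tau^1,\dots,\tau^{i-1}$ and $x$. If all weights vanish, use $q_i^1$. The loss of the mixture exceeds that of any component by at most $\ell$.

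The output $\hat\pi$ draws $(i,j)$ uniformly from $[N]\times[k]$ and runs $q_i^j$. No update enlarges the support of an action distribution, so $\hat\pi$ copies the expert on $\mathcal K$.

*The total gain is small.* Put $Z_j=\mathrm{Loss}(q^j)-\mathrm{Loss}(q^{j+1})+\ell$. These variables are nonnegative, and their sum is at most $R=HS\ln A+k\ell$. Let $\bar Z_j$ be the mean of $Z_j$ over the tables of round $j$. Conditionally on the demonstrations, Lemma 7 gives, with high probability,
$$\sum_j\bar Z_j\le4\iota R.\tag{14}$$

*A failed test forces a gain.* Fix $j$ and $f$, and let $w_i(x)=\mathbb E_\omega e^{v_\omega(x)}\in[1,e]$. By (13) and the independence of the two tables,
$$\bar Z_j\ge e^{-2}\sum_{i,h}\big[w_i(x_h^i)^2-w_i(x_h^i,a_h^i)^2\big].\tag{15}$$
Table entries at different steps are independent. Hence, for $h<H$,
$$w_i(x_h,a_h)=\sum_{s'}P_h(s'\mid s_h,a_h)\,w_i(x_h,a_h,s').$$
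At the last step, $w_i(\tau)=e^{f(\tau)}$. Let $(x_0,a_0)$ denote the empty history, and put $w_i(\emptyset)=\mathbb E_{s\sim\rho}w_i(s)$. Running $q_i$ on a random table has the same law as running it in the MDP. By Jensen's inequality, $w_i(\emptyset)^2\ge1+2\,\mathbb E^{q_i}f$.

The sum in (15) can be rearranged as
$$\sum_i\big[w_i(\emptyset)^2-e^{2f(\tau^i)}\big]+\Xi,\qquad \Xi=\sum_{i,h}\big[w_i(x_h^i)^2-w_i(x_{h-1}^i,a_{h-1}^i)^2\big].$$
Condition on the tables of earlier rounds. Then $w_i$ is determined by the demonstrations before $\tau^i$, and $w_i(x_{h-1}^i,a_{h-1}^i)$ is the conditional mean of $w_i(x_h^i)$. The map $y\mapsto\exp(-y^2/(2e^2))$ is concave on $[1,e]$. Successive conditioning therefore gives $\mathbb E\exp(-\Xi/(2e^2))\le1$.

So, with high probability, $\Xi\ge-2e^2(\ell+\iota)$ for all $f$ and $j$. Since $e^{2f}\le1+e^2f$,
$$\bar Z_j\ge2e^{-2}\sum_i\mathbb E^{q_i^j}f-\sum_if(\tau^i)-2(\ell+\iota).$$
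Lemma 7 also gives $\sum_if(\tau^i)\le2N\,\mathbb E^*f+\ell+\iota$ for all $f$. Sum over $j$, apply (14), and divide by $2e^{-2}kN$. ∎

#### B.3.3 Proof of the Upper Bound in Theorem 2(ii)

Let $m=NC$ and $k=\lceil\sqrt{C/A}\rceil$.

**Covering Every Task.** Initially all tasks are active. In each round, build a pool from the active tasks, and estimate $\mathbb E^*\bar B$ for each of them from $N$ fresh demonstrations. Retire the half with the smallest estimates, rounding up, and assign this pool to them. There are at most $\log_2(2C)$ rounds.

By (1) and Markov's inequality, at least half the active tasks have $\mathbb E^*\bar B\le36\iota kH^2SA/m$. Both directions of Lemma 7 then show that every retired task satisfies
$$\mathbb E^*\bar B\lesssim\frac{\iota kH^2SA}{NC}+\frac{\iota H}N.\tag{16}$$
These decisions use the counts but not the stack entries. Since $C\le K$, with high probability every task is regular for its own pool.

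**Learning One Task.** Use $N$ new demonstrations to obtain $\mathcal K$, and form the class $\mathcal F$ of Section B.3.1. Let $\mathcal G=\{n\ge2k\}$. A trajectory with $B\le H$ has $u_h\le1/(3k)$ at each step, so it stays in $\mathcal G$.

The unused half of the pool supplies $2k$ tables on $\mathcal G$, independent of $\mathcal F$ given the counts. Apply Lemma 6 with another $N$ demonstrations. Lemmas 4–6 give
$$\mathrm{gap}\lesssim\iota^2\zeta+\frac{\iota^4HS}N\Big(1+\frac Hk\Big).$$
Bounding $\zeta$ by Lemma 1 and (16), and taking a union bound over tasks,
$$\max_c\mathrm{gap}_c\lesssim\frac{\iota^4HS}N\Big(1+\frac Hk+\frac{HkA}C\Big)\lesssim\frac{\iota^4HS}{NC}\big(C+H\sqrt{AC}\big).$$
The learner uses $O(NC\log(2C))$ demonstrations, which proves the bound. ∎

### B.4 Hard Instances

In each argument we draw the instance at random and show that the learner fails with probability above $1/10$. It then does so on some fixed instance.

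#### B.4.1 Proof of Theorem 1(ii)

**Parameters.** Let $M=\min\{C,\lfloor A/2\rfloor\}$. Let $d$ be the largest power of two that is at most
$$\min\{C/M,\ S/8,\ (H/(512\epsilon))^2\},$$
and put $\nu=512\epsilon\sqrt d/H\le1$. Then $M\sqrt d\gtrsim\Gamma$.

Let $y_1,\dots,y_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. With $l=\lceil8\ln(2M)\rceil$, choose words $\chi_1,\dots,\chi_M\in\{\pm1\}^l$ at pairwise Hamming distance at least $l/4$. They can be chosen greedily, because a ball of radius $l/4$ has measure at most $e^{-l/8}$.

**Dynamics.** There are a waiting state, a sink, $\lfloor S/4\rfloor$ decision states, tag states $[l]\times\{\pm1\}$, and outcome states $[d]\times\{\pm1\}$. The assumption $S\ge32\ln(2A)$ leaves room for all of them. The sink, the tags and the outcomes are absorbing.

A *node* is a decision state at one of the steps $2,\dots,\lfloor H/2\rfloor$. There are $n_0\gtrsim HS$ nodes. Episodes start in the waiting state, where one action leads to the sink and all others wait. Choose the waiting transitions so that an agent that always waits reaches each node with probability $\nu/n_0$.

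A *cell* is a node together with a group $g\in[M]$. Each cell has an independent uniform vector $\xi\in\{\pm1\}^d$. At that node, the action $(g,z)$ with $z\in\{\pm1\}$ leads

- with probability $7/8$ to the tag $(i,\chi_g(i))$ for uniform $i$;
- with probability $1/8$ to the outcome $(j,z\xi(j))$ for uniform $j$.

Spare actions copy $(1,+1)$.

**Tasks.** A task of type $(g,t)$ pays $1$ per step at the tags $(i,\chi_g(i))$ and the outcomes $(j,y_t(j))$, and $0$ elsewhere. Give each of the $Md$ types to $\lfloor C/(Md)\rfloor$ tasks. This covers at least half the tasks, and the rest get arbitrary types. The rewards do not depend on the vectors $\xi$.

Put $\hat\xi_t=\xi^\top y_t/d$. For type $(g,t)$, action $(g,z)$ reaches a paying state with probability $(15+z\hat\xi_t)/16\ge7/8$. An action of another group does so with probability at most $\frac78\cdot\frac34+\frac18<\frac78$. So the expert waits and then plays $(g,\operatorname{sign}\hat\xi_t)$. Remaining ties are broken in a fixed way.

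**Reduction to Signs.** We may assume that the output policies always wait and use their own group, since enforcing this cannot lower their value. In a cell of group $g$, let $z_t\in[-1,1]$ be the mean sign played, averaged over the $\lfloor C/(Md)\rfloor$ tasks of type $(g,t)$. At least $H/2$ steps follow each node. Thus
$$\langle\mathrm{gap}\rangle\ge\frac{\nu H}{64}\,X,\qquad X=\frac1{n_0M}\sum_{\rm cells}\frac1d\sum_t\big(|\hat\xi_t|-z_t\hat\xi_t\big).$$
Since $\sum_t\hat\xi_t^2=1$, we have $0\le X\le2/\sqrt d$. Khintchine's inequality gives $\mathbb E|\hat\xi_t|\ge1/\sqrt{2d}$ (Szarek, 1976).

**Information.** Include the learner's randomness in the data. Whoever acts, an episode reaches a node with probability at most $\nu$. It then reveals at most two signs that depend on the hidden vectors: the expert's and the outcome's. The chain rule bounds the total mutual information by $2K\nu$. The vectors are independent, so the informations $I_{\rm cell}=I(\xi;\text{data})$ also sum to at most $2K\nu$.

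We use Lemma 1 of Xu and Raginsky (2017). If $\phi(U,V)$ is centered and $\sigma^2$-subgaussian under the product of the marginals, then $\mathbb E\phi(U,V)\le\sqrt{2\sigma^2I(U;V)}$. Since $\|\sum_tz_ty_t\|_2\le d$,
$$\mathbb E\,\frac1d\sum_tz_t\hat\xi_t=\frac1{d^2}\,\mathbb E\,\xi^\top\sum_tz_ty_t\le\frac{\sqrt{2I_{\rm cell}}}d.$$

Suppose $K\nu\le n_0Md/32$. Then the average of $I_{\rm cell}$ is at most $d/16$, and so $\mathbb EX\ge1/\sqrt{8d}$. As $X\le2/\sqrt d$, we get $\mathbb P(X>1/(8\sqrt d))>1/10$. On this event the average gap exceeds $\epsilon$. A successful learner therefore needs
$$K>\frac{n_0Md}{32\nu}\gtrsim\frac{H^2S\Gamma}\epsilon.\qquad∎$$

#### B.4.2 Proof of the Lower Bounds in Theorem 2

**Fixed Schedules.** The schedule does not depend on the instance, so some fixed task $c^*$ receives at most $K/C$ demonstrations in expectation. Use the construction above with $M=d=1$ for this task. Every other task pays only at the sink, so its expert goes there at once and reveals nothing.

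The total information is now at most $2K\nu/C$. The same calculation gives $\mathbb P(\mathrm{gap}_{c^*}>\epsilon)>1/10$ unless $K\nu/C>n_0/32$. Hence $K\gtrsim H^2SC/\epsilon$.

**Adaptive Schedules.** Theorem 1(ii) supplies the term $H^2S\Gamma/\epsilon$. For the term $HSC/\epsilon$, we use the absorbing instance of Rajaraman et al. (2020) and Zhang, Huang and Du (2026), with a count that allows adaptivity.

All states are absorbing, and $S-1$ light states share initial mass $\nu=8\epsilon/H$ equally. For each task and light state, one of two actions is chosen uniformly and independently to pay $1$ per step. All other rewards are zero.

Under any schedule, the expected number of revealed choices is at most $K\nu$, and the unrevealed choices remain uniform. Write $\langle\mathrm{gap}\rangle=\nu HX$ with $X\in[0,1]$. If $K\nu\le C(S-1)/2$, then $\mathbb EX\ge1/4$, so $\mathbb P(X>1/8)\ge1/7$. Hence $K\gtrsim HSC/\epsilon$. ∎

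### B.5 Technical Lemmas

**Lemma 7 (Multiplicative concentration).** Let $X_i\in[0,R]$ be adapted, with conditional means $\mu_i$. Each of the inequalities
$$\sum X_i\le2\sum\mu_i+Rt,\qquad \sum\mu_i\le2\sum X_i+2Rt$$
fails with probability at most $e^{-t}$.

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply Markov's inequality to the resulting exponential supermartingales. ∎

**Lemma 8 (Bounded drift).** Let $X_h\in[0,1]$ and $\alpha_h,\beta_h\ge0$ be adapted, and let $v_h$ be the conditional variance of $X_{h+1}$. Suppose that, from a stopping time up to a fixed step,
$$\mathbb E_hX_{h+1}-X_h\le\beta_h-\alpha_h+v_h/4.$$
Then over these steps $\sum\alpha_h\le4\sum\beta_h+4\iota$, with probability at least $1-2e^{-\iota}$.

*Proof.* Let $\varphi(x)=1+x-x^2/4\in[1,2]$ and $\mu=\mathbb E_hX_{h+1}$. Then
$$\mathbb E_h\varphi(X_{h+1})-\varphi(X_h)=(\mu-X_h)\Big(1-\frac{\mu+X_h}4\Big)-\frac{v_h}4\le\beta_h-\frac{\alpha_h}2.$$
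Thus $\mathbb E_h\varphi(X_{h+1})\le\varphi(X_h)e^{\beta_h-\alpha_h/4}$, and so $\mathbb E\exp\big(\sum(\alpha_h/4-\beta_h)\big)\le2$. Apply Markov's inequality. ∎

**Lemma 9 (Change of model).** Run a deterministic policy in two models $M$ and $M'$. Let $\mathsf h_h^2$ be the squared Hellinger distance between their transition laws at $(h,s_h,a_h)$, with $h=0$ denoting the initial laws. Every $[0,1]$-valued function $f$ of the trajectory satisfies
$$\mathbb E^{M'}f\le2\,\mathbb E^Mf+12\,\mathbb E^M\sum_{h=0}^{H-1}\mathsf h_h^2.$$

*Proof.* Let $g$ be the conditional mean of $f$ under $M'$ given the history, and let $\phi(y)=y+y^2$. Consider one transition, with laws $p$ under $M$ and $p'$ under $M'$. Put $a=p'g$ and $\sigma^2=p(g-a)^2$. Since
$$|p-p'|\le|\sqrt p-\sqrt{p'}|\,\big(2\sqrt p+|\sqrt p-\sqrt{p'}|\big),$$
Cauchy–Schwarz gives $|pg-a|\le2\mathsf h\sigma+\mathsf h^2$. Therefore
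$$p\,\phi(g)-\phi(a)=(1+2a)(pg-a)+\sigma^2\ge\sigma^2-6\mathsf h\sigma-3\mathsf h^2\ge-12\mathsf h^2.$$
Sum along a trajectory of $M$, and use $y\le\phi(y)\le2y$. ∎
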